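# Step-size Collapse in the Nonmonotone Adaptive Steepest Gradient Method: A Sharp Condition-Number Threshold for Minimax and Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax method of Anh and Thang uses only the components within $\delta$ of the maximum, and it shrinks its step-size whenever a decrease test with parameter $\varepsilon\in(0,1/2)$ fails. We determine how small the step-size can become when the method starts at distance $R$ from the solution. For strongly convex components with condition numbers at most $\kappa$, the worst case has order $1$, $R^{-1}$ or $R^{-2}$, according as $\kappa$ is below, equal to or above
$$\kappa_*=\frac{\sqrt2+\sqrt{1-\varepsilon}}{\sqrt2-\sqrt{1-\varepsilon}}.$$
The corresponding iteration counts have order $\log R$, $R\log R$ and $R^2\log R$. Above the threshold, the collapse occurs for two quadratics in the plane, from most starting points in a fixed cone. The same threshold governs Tchebycheff scalarizations, and a relative tolerance removes the collapse.

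## 1. Introduction

The finite minimax problem asks for a minimizer of the largest of finitely many smooth functions. Steepest descent can stall near points where two of them coincide [3, 13]. Pshenichny's method [9] prevents this by linearizing every component within a tolerance $\delta$ of the maximum. Anh and Thang [1] replaced its line search by one test per iteration. Every step is kept, a failed test multiplies the step-size by $\sigma<1$, and successful tests can restore only a bounded factor. Related rules appear in [4, 7, 12].

Their analysis rests on the assertion that the step-sizes do not tend to zero. Since a loss of step-size is permanent, it is natural to ask *how small the step-size becomes, and whether a distant starting point can ruin it*.

For one function with a Lipschitz gradient, the step-size has a lower bound independent of the starting point [12]. When all components are linearized, as in [8, Section 2.3] and the recent line-search-free method of [6], no omitted component can spoil a step. For finite $\delta$, the only estimate we know is the classical safe step-size used in [1, Lemma 3.2]. At distance $R$ it has order $R^{-2}$, however well conditioned the problem is.

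We show that the true worst case undergoes a phase transition.

| Bound on the condition number of each component | Smallest step-size | Iterations to a fixed accuracy |
|---|---|---|
| $\kappa<\kappa_*$ | $\Theta(1)$ | $\Theta(\log R)$ |
| $\kappa=\kappa_*$ | $\Theta(R^{-1})$ | $\Theta(R\log R)$ |
| $\kappa>\kappa_*$ | $\Theta(R^{-2})$ | $\Theta(R^2\log R)$ |

The threshold lies between $3$ and $3+2\sqrt2$. It is about $3.42$ for the value $\varepsilon=0.4$ used in [1]. It depends neither on the other parameters of the method nor on the relative scales of the components.

The closest threshold result we know is due to Asl and Overton [2]. They relate the Armijo parameter to the failure of the gradient method with an Armijo–Wolfe line search on a piecewise linear function. Our proofs also borrow two tools: the two-point inequalities of smooth strongly convex interpolation [11], and the principle of Lasota and Yorke [5] that expansion outweighs cutting for interval maps.

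Section 2 collects standard facts, and Section 3 proves the guarantees. Section 4 treats multiobjective problems. Section 5 constructs examples attaining all three rates, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

Norms are Euclidean. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^n$. It has *condition number at most $\kappa$* if it is $\mu$-strongly convex and $\kappa\mu$-smooth for some $\mu>0$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the parameters of the method and the target accuracy, but never on the starting point.

### 2.2. Basic Results

**Proposition 2.1** ([8, Sections 1.2 and 2.1]). *Let $g$ be $L$-smooth. Then:*

1. *$g(\theta+p)\le g(\theta)+\langle\nabla g(\theta),p\rangle+\frac L2\|p\|^2$.*
2. *$\|\nabla g(\theta)\|^2\le2L(g(\theta)-\inf g)$.*
3. *If $g$ is $\mu$-strongly convex, then $g-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-g$ are $(L-\mu)$-smooth.*

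**Proposition 2.2** (Kronecker). *Let $a/b$ be irrational and $w>0$. There is an integer $N$ such that, for every real $\xi$, one of $\xi,\xi+a,\dots,\xi+Na$ lies within $w$ of $b\mathbb Z$.*

## 3. Step-sizes of the Nonmonotone Adaptive Method for Problem (MP)

### 3.1. Minimax problem

We consider
$$\min_{\theta\in\mathbb R^n}G(\theta),\qquad G=\max_{1\le i\le m}g_i.\tag{MP}$$

**Assumption 3.1.** We use one of two hypotheses.

- **(A1)** Every $g_i$ is $L$-smooth and bounded below.
- **(A2)** Every $g_i$ has condition number at most $\kappa$. The modulus of strong convexity may depend on $i$.

Clearly (A2) implies (A1). In [1], smoothness is assumed only on the initial level set, but failed steps can leave that set. For instance, $G(\theta)=\theta^4$ and $\sigma=0.9$ give the divergent sequence $1,-3,94.2,\dots$; compare [10, Counterexample 3.1].

Fix $\underline g<\min_i\inf g_i$ and put $V=G-\underline g$. Under (A2), let $\theta^*$ be the minimizer and $G^*=G(\theta^*)$. For a fixed accuracy $\tau>0$, put
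$$R=\max\{2,\|\theta^0-\theta^*\|\},\qquad N_\tau=\min\{k:G(\theta^k)\le G^*+\tau\}.$$

### 3.2. The algorithm of Anh and Thang

**Algorithm 1** ([1]). Choose $\varepsilon\in(0,1/2)$, $\sigma\in(0,1)$, $\delta>0$ and a summable sequence $\eta_k\ge0$. Start from $\theta^0$ with $\alpha_0=1$ and $s_0=0$. At iteration $k$:

1. Let $J_k=\{i:g_i(\theta^k)\ge G(\theta^k)-\delta\}$. Find $(p_k,\beta_k)$ minimizing $\beta+\frac12\|p\|^2$ subject to $g_i(\theta^k)+\langle\nabla g_i(\theta^k),p\rangle\le\beta$ for $i\in J_k$.
2. Set $\theta^{k+1}=\theta^k+\alpha_kp_k$.
3. If $G(\theta^{k+1})\le G(\theta^k)-\varepsilon\alpha_k\|p_k\|^2$, the step *succeeds*: set $\alpha_{k+1}=\alpha_k+\eta_k\sigma^{s_k}$ and $s_{k+1}=s_k$. Otherwise it *fails*: set $\alpha_{k+1}=\sigma\alpha_k$ and $s_{k+1}=s_k+1$.

If $p_k=0$, we let the sequence remain constant. Write $\underline\alpha=\inf_k\alpha_k$, $V_k=V(\theta^k)$ and $A=1+\sum_k\eta_k$. By induction,
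$$\sigma^{s_k}\le\alpha_k\le A\sigma^{s_k}.\tag{1}$$
The optimality conditions in Step 1 give weights $u_i\ge0$, $i\in J_k$, with sum one, such that
$$p_k=-\sum_iu_i\nabla g_i(\theta^k),\qquad \beta_k=G(\theta^k)-E_k-\|p_k\|^2,\tag{2}$$
where $E_k=\sum_iu_i\big(G(\theta^k)-g_i(\theta^k)\big)\ge0$.

### 3.3. Convergence and complexity of the algorithm

**Lemma 3.2.** *Assume (A1).*

1. *The norms of $p_k$ and of all $\nabla g_i(\theta^k)$ are at most $\sqrt{2LV_k}$, and $E_k\le\sqrt{2LV_k}\,\|p_k\|$.*
2. *The product of $V_{k+1}/V_k$ over any finite set of failed steps is at most $C$. In particular, $V_k\le CV_0$.*
3. *If step $k$ fails and $\alpha_k\le\min\{1,1/L\}$, then some $j\notin J_k$ satisfies*
$$\delta<G(\theta^k)-g_j(\theta^k)<\alpha_k\big(\varepsilon\|p_k\|^2+\langle\nabla g_j(\theta^k),p_k\rangle\big)+\tfrac L2\alpha_k^2\|p_k\|^2\le4L\alpha_kV_k.\tag{3}$$

*Proof.* The norm bounds follow from Proposition 2.1 and (2). For an index $i$ attaining the maximum, the constraint in Step 1 gives $E_k+\|p_k\|^2\le-\langle\nabla g_i(\theta^k),p_k\rangle$. This proves the first assertion.

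Proposition 2.1 now gives $V_{k+1}\le(1+L\alpha_k)^2V_k$. Distinct failures have distinct values of $s_k$, so the product is at most $\prod_{s\ge0}(1+AL\sigma^s)^2<\infty$. Successful steps do not increase $V$.

Finally, for $i\in J_k$ and $\alpha_k\le\min\{1,1/L\}$,
$$g_i(\theta^{k+1})\le(1-\alpha_k)g_i(\theta^k)+\alpha_k\beta_k+\tfrac12\alpha_k\|p_k\|^2\le G(\theta^k)-\tfrac12\alpha_k\|p_k\|^2.$$
A failure must therefore be caused by some $j\notin J_k$. Applying Proposition 2.1 to $g_j$ gives (3). ∎

**Lemma 3.3.** *Assume (A2) and $\underline\alpha>0$. Then $\theta^k\to\theta^*$ and $N_\tau\le C\underline\alpha^{-1}\log R$.*

*Proof.* Let $\mu$ be the least modulus of strong convexity. By (2),
$$G^*\ge\sum_iu_ig_i(\theta^*)\ge G(\theta^k)-E_k-\frac{\|p_k\|^2}{2\mu}.$$
Lemma 3.2 then yields
$$G(\theta^k)-G^*\le C\sqrt{V_k}\,\|p_k\|.\tag{4}$$
For $k<N_\tau$ the left side is at least $cV_k$, so a successful step gives $V_{k+1}\le e^{-c\underline\alpha}V_k$. By (1), there are at most $\log(A/\underline\alpha)/\log(1/\sigma)$ failures, and together they multiply $V$ by at most $C$. Since $V_0\le CR^2$ and $V_k>\tau$ for $k<N_\tau$, the bound on $N_\tau$ follows.

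Summing the test after the last failure gives $p_k\to0$. Then (4) gives $\theta^k\to\theta^*$. ∎

The next two lemmas produce the threshold. Let $\kappa>1$ and $q=\sqrt\kappa$. For a unit vector $z$, define the convex set
$$D(z)=\Big\{a:\ 2q\|a\|\le2\langle a,z\rangle+\kappa-1,\quad 2q\|a\|\le2\kappa\langle a,z\rangle-\kappa+1\Big\}.$$
For other $z\ne0$, put $D(z)=\|z\|D(z/\|z\|)$.

Suppose $\|z\|=1$ and $a\in D(z)$. The Cauchy–Schwarz inequality gives $1/q\le\|a\|\le q$. Substituting $2\langle a,z\rangle=\|a\|^2+1-\|a-z\|^2$ in the definition then gives
$$\frac1q+\|a-z\|\le\|a\|\le q-\|a-z\|.\tag{5}$$
In the plane, $D(z)$ is thus bounded by an ellipse and a hyperbola with common foci $0$ and $z$.

**Lemma 3.4.** *Let $g$ have condition number at most $\kappa$ and minimizer $\bar\theta$. For $\theta\ne\bar\theta$,*
$$\nabla g(\theta)\in D(z),\qquad\text{where}\quad z=2\big(g(\theta)-g(\bar\theta)\big)\frac{\theta-\bar\theta}{\|\theta-\bar\theta\|^2}.$$

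*Proof.* After translating and scaling $g$, assume $\bar\theta=0$, $g(0)=0$ and $\|z\|=1$. Put $a=\nabla g(\theta)$ and $\rho=\mu\|\theta\|$. The functions $g-\frac\mu2\|\cdot\|^2$ and $\frac{\kappa\mu}2\|\cdot\|^2-g$ are nonnegative and $(\kappa-1)\mu$-smooth. Proposition 2.1 gives
$$\|a-\rho z\|^2\le(\kappa-1)\rho(1-\rho),\qquad\|\kappa\rho z-a\|^2\le(\kappa-1)\rho(\kappa\rho-1).$$
After expansion, these say
$$\|a\|^2+\kappa\rho^2\le\rho\min\{2\langle a,z\rangle+\kappa-1,\ 2\kappa\langle a,z\rangle-\kappa+1\}.$$
The left side is at least $2q\rho\|a\|$. ∎

**Lemma 3.5.** *Let $3\le\kappa\le3+2\sqrt2$. For all $a,d\in D(z)$,*
$$\langle a,d\rangle\ge\varepsilon_\kappa\|d\|^2,\qquad\text{where}\quad\varepsilon_\kappa=1-2\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\in[0,\tfrac12].$$

*Proof.* Assume $\|z\|=1$. By (5), the numbers $r=\|a-z\|$ and $s=\|d-z\|$ are at most $T=(q-1/q)/2$. Since $\varepsilon_\kappa\le1/2$, (5) also gives
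$$\begin{aligned}2\langle a,d\rangle-2\varepsilon_\kappa\|d\|^2&=\|a\|^2+(1-2\varepsilon_\kappa)\|d\|^2-\|a-d\|^2\\&\ge(r+1/q)^2+(1-2\varepsilon_\kappa)(s+1/q)^2-(r+s)^2=:H(r,s).\end{aligned}$$
The function $H$ is concave in $s$, and $H(r,0)>0$. The function $H(r,T)$ is affine in $r$ with slope $3/q-q\le0$, so $H(r,T)\ge H(T,T)$. Finally, $H(T,T)=0$ because $T/(T+1/q)=(\kappa-1)/(\kappa+1)$. ∎

Note that $\varepsilon_\kappa$ decreases in $\kappa$ and equals $\varepsilon$ exactly at $\kappa=\kappa_*$.

**Theorem 3.6** (Nonconvex case). *Under (A1), $\underline\alpha\ge c/(1+\|\theta^0\|^2)$. Every accumulation point is stationary: some convex combination of the gradients of the maximal components vanishes there.*

*Proof.* By Lemma 3.2, every failed step has $\alpha_k\ge\min\{1,1/L,c/V_0\}$, and $V_0\le C(1+\|\theta^0\|^2)$. The step-size decreases only at failures, by the factor $\sigma$. This proves the bound.

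By (1), there are finitely many failures. Summing the test gives $p_k\to0$, and hence $E_k\to0$. Passing to a convergent subsequence of the weights in (2) proves stationarity. ∎

**Theorem 3.7** (Strongly convex case). *Let $\gamma=0$, $1$ or $2$ according as $\kappa<\kappa_*$, $\kappa=\kappa_*$ or $\kappa>\kappa_*$.*

1. *For every problem satisfying (A2) and every starting point,*
$$\underline\alpha\ge cR^{-\gamma},\qquad N_\tau\le CR^\gamma\log R.$$
2. *For every $\kappa\ge1$ and every choice of the parameters, there are a fixed problem in $\mathbb R^2$ satisfying (A2) and starting points with $R\to\infty$ such that*
$$\limsup_k\alpha_k\le CR^{-\gamma},\qquad N_\tau\ge cR^\gamma\log R.$$

*Proof.* The second assertion is proved in Section 5. For the first, Lemma 3.3 reduces the task to bounding $\underline\alpha$, and Theorem 3.6 covers $\gamma=2$. As $\kappa_*>3$, we may assume $3\le\kappa\le\kappa_*$. Translate so that $\theta^*=0$. Lemma 3.2 and strong convexity give $\|\theta^k\|\le CR$.

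Consider a failed step at $\theta=\theta^k$, and write
$$r=\|\theta\|,\qquad\alpha=\alpha_k,\qquad d=-p_k,\qquad e_i=G(\theta)-g_i(\theta).$$
It suffices to prove $\alpha\ge cR^{-\gamma}$. On any fixed ball, (3) gives $\alpha\ge c$. We may therefore assume that $r$ exceeds a large constant and that $\alpha$ is below a small constant.

Let $z_i$ be the vector of Lemma 3.4 for $g_i$, and put $z=2G(\theta)\theta/r^2$. Then $cr\le\|z\|\le Cr$. For fixed $\bar\theta$, the vectors $(\theta-\bar\theta)/\|\theta-\bar\theta\|^2$ and $\theta/r^2$ differ by $O(r^{-2})$. Hence
$$\|z_i-z\|\le C(1+e_i/r).$$
There is a scalar multiple $S$ of a rotation with $Sz_i=z$ and $\|S-I\|\le\|z-z_i\|/\|z_i\|$. It maps $D(z_i)$ onto $D(z)$. By Lemma 3.4 and (5), $\nabla g_i(\theta)$ is therefore within $C(1+e_i/r)$ of $D(z)$.

The set $D(z)$ is convex and $e_i\le\delta$ on $J_k$, so $d$ is within $C$ of $D(z)$. In particular, $\|d\|\ge cr$. All these vectors have norm $O(r)$, so Lemma 3.5 gives, for every $j$,
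$$\langle\nabla g_j(\theta),d\rangle\ge\varepsilon_\kappa\|d\|^2-C(r+e_j).$$
Insert this in (3) and absorb the term $C\alpha e_j\le e_j/2$. We obtain
$$\frac\delta2<-c(\varepsilon_\kappa-\varepsilon)\alpha r^2+C\alpha r+C\alpha^2r^2.$$
If $\kappa<\kappa_*$, the right side is negative for large $r$ and small $\alpha$, so no such failure exists. If $\kappa=\kappa_*$, the inequality forces $\alpha r\ge c$, and hence $\alpha\ge c/R$. ∎

**Theorem 3.8** (Relative tolerance). *Replace $\delta$ in Step 1 by $\delta(1+|G(\theta^k)|)$. Then $\underline\alpha\ge c$ under (A1), and $N_\tau\le C\log R$ under (A2) for every $\kappa$.*

*Proof.* Lemmas 3.2 and 3.3 hold with the new tolerance on the left of (3). Since $V\le C(1+|G|)$, every failed step has $\alpha_k\ge c$. ∎

## 4. Multiobjective Optimization Problem

To minimize the vector $(g_1,\dots,g_m)$, the second algorithm of [1] applies Algorithm 1 to
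$$\min_\theta\max_j\frac{g_j(\theta)-v_j}{\hat d_j}\tag{6}$$
for a translation vector $v$ and several reference vectors $\hat d$, whose entries we take to be positive. Reference vectors can make the curvatures of different components arbitrarily unequal. Theorem 3.7 still applies, because (A2) constrains each component separately.

**Theorem 4.1.** *Let every objective have condition number at most $\kappa$. For each $v$ and $\hat d$, Algorithm 1 applied to (6) converges to a Pareto optimal point, with $N_\tau\le CR^\gamma\log R$. For every prescribed $v$ and $\hat d$, this order is attained if $m\ge3$. It is also attained for $m=2$ if $\kappa\ne\kappa_*$.*

*Proof.* The components of (6) satisfy (A2), so Lemma 3.3 and Theorem 3.7 apply. A point dominating the unique minimizer of (6) would also minimize (6), so that minimizer is Pareto optimal.

For sharpness, take the components $\tilde g_j$ of an example in Section 5 and set $g_j=v_j+\hat d_j\tilde g_j$. Components may be repeated without changing the iterates. ∎

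## 5. Extremal Examples

We now prove the second assertion of Theorem 3.7. In every example, $\theta=(x,y)$, $\theta^*=0$ and $g_i=\nu f_i$ for a small fixed $\nu>0$. Put
$$F=\max_if_i,\qquad h_k=\nu\alpha_k,\qquad\delta'=\delta/\nu.$$
Call $f_i$ *visible* where $f_i\ge F-\delta'$. Then $\theta^{k+1}=\theta^k-h_kd_k$, with $d_k$ a convex combination of the visible gradients. The test becomes $F(\theta^{k+1})\le F(\theta^k)-\varepsilon h_k\|d_k\|^2$.

All gradients will vanish at the origin, so $\|\theta^{k+1}\|\ge e^{-Ch_k}\|\theta^k\|$ for small $\nu$. Together with (1), this shows that for large $R$,
$$\min_{k\le k_0}\|\theta^k\|\ge cR\ \text{ and }\ \alpha_{k_0}\le\bar\alpha\quad\Longrightarrow\quad\sup_{k\ge k_0}\alpha_k\le A\bar\alpha\ \text{ and }\ N_\tau\ge\frac{c\log R}{\bar\alpha}.\tag{7}$$

**Example 5.1** ($\kappa<\kappa_*$). Take $f_1=\frac12\|\theta\|^2$ and apply (7) with $k_0=0$ and $\bar\alpha=1$.

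For the other examples, put
$$T_*=\sqrt{\frac{1-\varepsilon}{1+\varepsilon}}<1,\qquad M=1+2T_*^2<3,\qquad f_0=\tfrac12(Mx^2+y^2).$$
The Hessians of $f_0\pm T_*xy$ have eigenvalues $1+T_*^2\pm T_*\sqrt{1+T_*^2}$, whose ratio is $\kappa_*$. Also,
$$1-T_*^2=\varepsilon(1+T_*^2).\tag{8}$$

**Example 5.2** ($\kappa>\kappa_*$). Let
$$f_1=f_0+T_1xy,\qquad f_2=f_0-T_2xy.$$
Choose $T_1,T_2\in(T_*,1)$ algebraically independent over the countable field $\mathbb Q(\sigma,\varepsilon)$, and so close to $T_*$ that both condition numbers are at most $\kappa$.

**Theorem 5.3.** *In Example 5.2, fix a sufficiently small $\nu$ and start from $(t_0R,R)$ with $|t_0|\le1$. For every $B>0$ and all $t_0$ outside a set of measure at most $C/B$, the step-size falls to $B/R^2$ or less while $y_k\ge cR$. The constants do not depend on $B$ or $R$.*

By (7), a large fixed $B$ gives the case $\gamma=2$ of Theorem 3.7.

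*Proof.* **Step 1: the orbit without tolerance.** Define the *ideal orbit* by using $\nabla f_1$ when the slope $t=x/y$ is positive and $\nabla f_2$ when it is negative, with the step-size rule of Algorithm 1. Terminate it if $t=0$. By homogeneity, its slopes and step-sizes do not depend on $R$.

For $0<t\le1$, one step gives
$$y_+=\big(1-h(1+T_1t)\big)y,\qquad t_+=t-h\,\frac{T_1+(M-1)t-T_1t^2}{1-h(1+T_1t)}.\tag{9}$$
For $t<0$, replace $t,t_+,T_1$ by $-t,-t_+,T_2$. The fraction lies between two positive constants. Thus $|t_k|\le1$ and $y_k>0$ throughout, for small $\nu$.

When $t>0$ and $h$ is small, $f_1$ passes the test. The step therefore fails exactly when
$$f_2(\theta_+)-f_1(\theta)+\varepsilon h\|\nabla f_1(\theta)\|^2=y^2\big[-(T_1+T_2)t+h\,\Pi(t,h)\big]>0.$$
Here $\Pi$ is a polynomial with $\Pi(0,0)=\varepsilon(1+T_1^2)-1+T_1T_2$. For small $h$, the bracket is strictly decreasing in $t\in[0,1]$. The case $t<0$ is symmetric.

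With $\xi_k=t_k/h_k$, step $k$ thus fails exactly when
$$-w_2(h_k)<\xi_k<w_1(h_k),$$
where
$$w_i(h)=w_i+O(h),\qquad w_i=\frac{\varepsilon(1+T_i^2)-1+T_1T_2}{T_1+T_2}.$$
By (8), $w_i>0$, and clearly $w_i<T_i$.

From (9) and this criterion, $|\xi_{k+1}|\le\max\{|\xi_k|-c,C\}$, with constants independent of $\nu$. After a number of steps bounded uniformly in $t_0$, we therefore have $|\xi_k|\le C$ and
$$\xi_{k+1}=\sigma^{-(s_{k+1}-s_k)}\begin{cases}\xi_k-T_1,&\xi_k>0\\ \xi_k+T_2,&\xi_k<0\end{cases}\quad+O(h_k+\eta_k).\tag{10}$$
The implied constant is also independent of $\nu$.

**Step 2: failures recur.** Put $w=\min\{w_1,w_2\}$. For small $\nu$ and large $k$, the errors in (10) are as small as we wish. During a run of successes, $\xi_k$ then enters $[-T_1-w/2,T_2+w/2]$ within a bounded number of steps and stays there.

Modulo $T_1+T_2$, each success adds $T_2$, up to the error. By Proposition 2.2, within a bounded number of further steps $\xi_k$ comes within $w/2$ of a multiple of $T_1+T_2$. That multiple must be zero, so the step fails.

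Now fix $\nu$. We have shown that there is $n_0$, independent of $t_0$, such that any $n_0$ consecutive steps contain a failure. By (1), $\sum_kh_k\le C$.

The *itinerary* of an orbit is its sequence of signs and test outcomes. It determines the step-sizes. By (9), $\partial t_+/\partial t=1+O(h)>0$. Hence the values of $t_0$ with a given finite itinerary form an interval, and on it
$$y_k\ge cR,\qquad c\le\frac{dt_k}{dt_0}\le C.\tag{11}$$
In particular, only countably many ideal orbits terminate.

**Step 3: counting itineraries.** An *$s$-cell* is a nonempty interval belonging to an itinerary that ends with its $s$-th failure. By Step 2, the number $P_s$ of $s$-cells is finite. We claim that
$$P_s\le C\sigma^{-s}.\tag{12}$$

First, no nonempty composition $W$ of the four affine maps in (10) fixes any $\zeta\in\{0,w_1,-w_2\}$. Indeed, $W(\zeta)=\zeta$ has the form
$$(\sigma^{-i}-1)\zeta=a_1T_1-a_2T_2,$$
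where $a_1,a_2\in\mathbb Q(\sigma)$ are nonnegative and not both zero. The right side is nonzero, which excludes $\zeta=0$ and $i=0$. In the remaining cases, multiplication by $T_1+T_2$ gives a polynomial relation between $T_1$ and $T_2$. Its constant term is $\pm(\sigma^{-i}-1)(\varepsilon-1)\ne0$, contradicting algebraic independence.

Fix an integer $b$ with $\sigma^b\le1/16$. Follow a subinterval of an $s$-cell, of length at most $\lambda\sigma^s$, through its next $b$ failures. This takes at most $bn_0$ steps. By (1) and (11), the $\xi$-image of each piece has length at most $C\lambda$ during that time. A piece splits only when its image contains $0$, $w_1(h_k)$ or $-w_2(h_k)$. For small $\lambda$, it then splits into at most two pieces.

If the same one of these three points caused two splits along one branch, (10) would give
$$|W(\zeta)-\zeta|\le C\Big(\lambda+\sigma^s+\sup_{k\ge s}\eta_k\Big)$$
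for a nonempty composition $W$ of at most $bn_0$ maps. There are finitely many such compositions, so this is impossible for a small fixed $\lambda$ and all large $s$. Each branch therefore splits at most three times, and the subinterval meets at most eight $(s+b)$-cells.

The $s$-cells can be cut into at most $P_s+2\sigma^{-s}/\lambda$ such subintervals. Hence, for large $s$,
$$\sigma^{s+b}P_{s+b}\le\tfrac12\sigma^sP_s+1/\lambda.$$
This proves (12).

**Step 4: restoring the tolerance.** We have $|f_1-f_2|=(T_1+T_2)|t|y^2$. By (11), Algorithm 1 follows the ideal orbit as long as $|t_k|>C/R^2$.

For each $(j+1)$-cell, at most $n_0$ indices have $s_k=j$. For each such index, (11) shows that $|t_k|\le C/R^2$ on a subset of the cell of measure $O(R^{-2})$. Thus the two orbits agree through the $s$-th failure, except on a set of measure at most
$$CR^{-2}\sum_{j=1}^sP_j\le CR^{-2}\sigma^{-s}.$$
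Take the least $s\ge0$ with $A\sigma^s\le B/R^2$ and use (1). ∎

**Example 5.4** ($\kappa=\kappa_*$). Let
$$f_1=f_0+T_*xy,\qquad f_2=f_0-T_*xy,\qquad f_3=f_0-2\delta'+\Phi,$$
where $\Phi\in C^\infty(\mathbb R^2)$ vanishes near the origin and has a uniformly small Hessian. Since $M<3<\kappa_*$, (A2) holds.

At the threshold, small steps fail only extremely close to the axis $x=0$. The third component steers the iterates there.

**Theorem 5.5.** *There are $\nu$, $B$ and $\Phi$ such that, for every sufficiently large $R=4^i$, the orbit from $(0,R)$ in Example 5.4 reaches $h_k<B/R$ while $y_k\ge R/2$.*

By (7), this gives the case $\gamma=1$ of Theorem 3.7.

*Proof.* We choose constants in this order: $\Lambda$ large, $\nu$ small, $B$ large, $R$ large. In this proof, $c$ and $C$ are independent of all four. We build $\Phi$ separately in each of the disjoint strips $R/2<y<R$, adding terms ahead of the orbit. We stop as soon as $h_k<B/R$, so below we may assume $h_k\ge B/R$.

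Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. In stage $j=0,1,\dots$, put
$$\bar h=\nu A\sigma^j,\qquad\ell=\Lambda\sqrt{\bar h}\,R.$$
The stage starts at an iterate $(\bar x,\bar y)$ preceded by at least $j$ failures and satisfying $|\bar x|\le3\bar hR$. Thus $h_k\le\bar h$ during the stage. Write $\omega=(\bar y-y)/\ell$. The stage ends at the first iterate with $\omega\ge3$.

**Step 1: the terms of $\Phi$.** A stage adds a plateau and, if needed, a tilt and a notch. These are, respectively,
$$5\bar hR^2\chi(\omega-1),\qquad\lambda\ell^2\sin(x/\ell)\,\chi(4\omega-4),\qquad-3\delta'\chi\big(8(y-y_N)/B\big).$$
The number $|\lambda|\le1/\Lambda$ and the index $N$ are chosen below. The sum is supported in $0<\omega<3$. Its absolute value is at most $\ell^2$, its gradient is $O(\ell)$, and its Hessian has norm at most $C/\Lambda+C\delta'/B^2$, which is as small as required.

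While $R/2\le y\le R$ and $|x|/R$ is small, all three components satisfy
$$R/4\le\partial_yf_i\le2R,\qquad|\partial_xf_i|\le2R.\tag{13}$$
If $T_*|x|y>\max\{\Phi,\delta'\}$, only the larger of $f_1,f_2$ is visible. The step then moves $x$ towards, and possibly past, zero by at least $T_*h_kR/2$. Consequently $|x|\le C\ell^2/R$ throughout the stage.

A stage lowers $y$ by at most $4\ell$. For small $\nu$, the sum of $4\ell$ over all stages is below $R/4$. Hence (13) remains valid.

**Step 2: steering.** Let $K$ be the first index with $\omega\ge1/2$. Up to $K$, $\Phi$ depends only on $y$. If $|x|>\bar hR$, the smaller of $f_1,f_2$ is invisible, so every visible $\partial_xf_i$ has the sign of $x$. Thus $|x_K|\le3\bar hR$.

If a failure has already occurred in this stage, add no further terms and go to Step 4. Otherwise, consider gradient descent on $f_3$ from $\theta^K$, with the step-sizes that successive successes would produce. It satisfies
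$$x_{k+1}=(1-Mh_k)x_k-\lambda h_k\ell\cos(x_k/\ell)\,\chi(4\omega_k-4).$$
During the stage, $\sum h_k\le C\ell/R$. Hence $\pi_k=\prod_{i=K}^{k-1}(1-Mh_i)$ lies in $[\frac12,1]$, and $|x_k|\le C\Lambda\bar hR\le\ell$. In particular, $\cos(x_k/\ell)\ge1/2$.

The sequence $x_k/\pi_k$ is therefore monotone, and it is constant beyond the tilt. Its final value depends continuously on $\lambda$. By (13), $\sum h_k\chi(4\omega_k-4)\ge c\ell/R$. Thus $\lambda=\pm1/\Lambda$ shift the final value from $x_K$ by at least $c\Lambda\bar hR$, in opposite directions. Choose $\lambda$ so that the final value is $4\delta'/(T_*R)$.

Monotonicity now gives $|x_k|\le3\bar hR$. At the iterates with $\frac12\le\omega\le\frac32$,
$$f_3-\max\{f_1,f_2\}\ge5\bar hR^2-\ell|x|-T_*|x|y-2\delta'\ge\bar hR^2-2\delta'>\delta'.$$
Only $f_3$ is visible there, so Algorithm 1 follows this auxiliary orbit unless a failure occurs.

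**Step 3: forcing a failure.** Let $N>K$ be the first index of the auxiliary orbit at which $f_1$ or $f_2$ is visible. It lies beyond $\omega=3/2$, and no later than the first iterate with $\omega\ge2$. If Algorithm 1 fails before reaching it, go to Step 4.

Otherwise $x_N=4\pi_N\delta'/(T_*R)$, so at $\theta^N$,
$$2\delta'\le f_1-f_2\le8\delta',\qquad f_3\le f_1+\delta'.$$
Add the notch. Consecutive values of $y$ differ by at least $B/4$, so no earlier iterate is affected. The preceding success remains a success because $F(\theta^N)$ does not increase.

Now only $f_1$ is visible at $\theta^N$. By (8),
$$\langle\nabla f_2,\nabla f_1\rangle-\varepsilon\|\nabla f_1\|^2=O(x_Ny_N)=O(\delta')$$
at that point. Strong convexity of $f_2$ then gives
$$f_2(\theta^{N+1})-F(\theta^N)+\varepsilon h_N\|d_N\|^2\ge-C\delta'+ch_N^2R^2\ge-C\delta'+cB^2>0.$$
Thus step $N$ fails.

**Step 4: preparing the next stage.** After the failure, $h_k\le\sigma\bar h$. For $\omega\ge2$ we have $\Phi\le0$, so only the larger of $f_1,f_2$ is visible when $|x|>\sigma\bar hR$. By Step 1, $|x|$ falls by at least $T_*/4$ per unit decrease of $y$ until $|x|\le3\sigma\bar hR$, and this bound then persists. Since $C\ell^2/R<T_*\ell/8$, the bound is reached before the stage ends. Stage $j+1$ can therefore begin.

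After finitely many stages $\bar h<B/R$, so the construction stops as required. The terms added over all strips are locally finite and define a single smooth function $\Phi$. ∎

## 6. Conclusion

For strongly convex components, the worst-case dependence of Algorithm 1 on its starting point is governed by the single number $\kappa_*(\varepsilon)$. Below it, components omitted from the subproblem cannot spoil a small step far from the solution. Above it, they can do so repeatedly, and the iteration count rises from $\log R$ to $R^2\log R$. A tolerance proportional to $1+|G|$ restores the logarithmic count for every condition number.

Our example at $\kappa=\kappa_*$ has three components, one of them nonquadratic. We do not know whether two components, or quadratics alone, can attain the critical rate.

## References

1. N. D. Anh and T. N. Thang, *A steepest gradient method with nonmonotone adaptive step-sizes for the nonconvex minimax and multi-objective optimization problems*, arXiv:2502.02010.
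2. A. Asl and M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions*, Optim. Methods Softw. 35 (2020), 223–242.
3. V. F. Dem'yanov and V. N. Malozemov, *Introduction to Minimax*, Wiley, 1974.
4. I. V. Konnov, *A simple adaptive step-size choice for iterative optimization methods*, arXiv:1802.00339.
5. A. Lasota and J. A. Yorke, *On the existence of invariant measures for piecewise monotonic transformations*, Trans. Amer. Math. Soc. 186 (1973), 481–488.
6. K. Matsuda and N. Yamashita, *Adaptive linesearch-free prox-linear method for convex composite optimization*, arXiv:2611.37007.
7. N. A. Minh, L. D. Muu and T. N. Thang, *Adaptive multi-gradient methods for quasiconvex vector optimization and applications to multi-task learning*, arXiv:2402.06224.
8. Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.
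9. B. N. Pshenichny and Yu. M. Danilin, *Numerical Methods in Extremal Problems*, Mir, 1978.
10. N. Surjanovic, A. Bouchard-Côté and T. Campbell, *AutoGD: Automatic learning rate selection for gradient descent*, arXiv:2510.09923.
11. A. B. Taylor, J. M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. 161 (2017), 307–345.
12. T. N. Thang and T. N. Hai, *Self-adaptive algorithms for quasiconvex programming and applications to machine learning*, arXiv:2212.06379.
13. P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Stud. 3 (1975), 145–173.
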